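# ASYMPTOTIC NORMALITY AND EFFICIENCY IN STOCHASTIC APPROXIMATION; THE CASE OF A CORNER

Claude

*Autonomous unpublished manuscript*

Fabian (1973) obtained the limit law $N(0,1/(If'(\theta)^2))$ for estimates of the root $\theta$ of a regression function $f$, where $I$ is the Fisher information of an unknown symmetric unimodal error density. He noted that no smoothness is needed beyond the existence of $f'(\theta)$. We consider symmetric errors with finite information and all regression functions whose one-sided derivatives at the root are two positive numbers $d<D$. Among procedures that are asymptotically normal throughout this class, the least worst-case variance is $1/(Id^2)$, and it is attained when the sample size is given in advance. Yet limit laws can be brought arbitrarily close to $N(0,1/(ID^2))$, although no procedure achieves the second moment $1/(ID^2)$ throughout the class.

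## 1. Introduction

In the problem of Robbins and Monro (1951), a function $f$ is observed with error at successively chosen levels, and the point $\theta$ where it changes sign is to be estimated. Fabian (1973) gave a procedure whose error, multiplied by $n^{1/2}$, is asymptotically normal with variance $1/(If'(\theta)^2)$. It uses neither the slope nor the error density, and its variance is the Cramér–Rao bound for a straight line. In his Remark (5.1) the smoothness requirement is reduced to differentiability at the single point $\theta$, with no rate for the remainder.

We ask what survives one step further. Let $f$ have positive one-sided derivatives at $\theta$, the smaller being $d$ and the larger $D$, again with no rate for the remainder. If $d<D$, then normality and efficiency, which come together in Fabian's theorem, are governed by different slopes.

*Normality is governed by the smaller slope.* A procedure that is asymptotically normal for all these $f$ has variance at least $1/(Id^2)$ for some of them. This holds even if the slopes, the error density and the sample size are known. The bound is exact: for symmetric errors and a given sample size, a particular random displacement of the levels produces the limit $N(0,1/(Id^2))$.

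*Accuracy is governed by the larger slope.* For symmetric errors, all limit laws can be made as close as desired to $N(0,1/(ID^2))$, in distribution and in second moment. Insisting on an exactly normal limit therefore costs the factor $(D/d)^2$, which can be arbitrarily large.

*No procedure is efficient.* Every procedure has, for some $f$ in the class, a limit law with second moment strictly above $1/(ID^2)$. Once any rate for the remainder is prescribed, however slow, the limit $N(0,1/(ID^2))$ becomes attainable for symmetric errors. So a rate, which Fabian could dispense with when $d=D$, is decisive when $d<D$.

Finally, if the derivatives are replaced by two distinct positive bounds on the difference quotients, however close, no procedure converges in law at rate $n^{1/2}$ for all $f$.

The reason for the two slopes is the following. Levels on the steep side are the more informative ones. Without a rate for the remainder, however, only levels within $O(n^{-1/2})$ of the root can be used, and such levels occasionally all fall on the shallow side. That event can be made rare enough to have little effect on the variance, but it determines one tail of the limit law. For a normal law, the tail determines the variance.

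The efficiency results of Lai and Robbins (1979) and Polyak and Juditsky (1992) assume a derivative at the root. Those of Davis, Drusvyatskiy and Jiang (2024) for nonsmooth problems concern solutions that depend smoothly on perturbations. Kersting (1978) and Kaniovski and Pflug (1995) found non-normal limits at nonsmooth roots, for particular recursions. Zhu, Chatterjee, Duchi and Lafferty (2016) and Yu, Banerjee and Ritov (2025) treat arbitrary procedures without differentiability, but determine the error there only up to constant or logarithmic factors. The closest impossibility results are those of van der Vaart (1991) and Hirano and Porter (2012) on nondifferentiable functionals. We use their argument for Theorem (4.3). It does not apply when the corner stays at the root, where normal limits turn out to exist. We know of no earlier sharp bounds for that case.

Notation is fixed in Section 2, and the tools are collected in Section 3. Section 4 gives the theorems, then the procedures, then the proofs. Section 5 discusses their scope.

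## 2. Basic assumptions and notation

The letter $N$ denotes a standard normal variable, $\Phi$ its distribution function, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may depend on $f$ and $g$ and may change from line to line. Formulas are numbered within each item.

**(2.1) ASSUMPTION.** The observation at level $X_i$ is $Y_i=f(X_i)+V_i$. The $V_i$ are independent with an absolutely continuous density $g$. With $\psi=-g'/g$, the information $I=\int\psi^2g$ is finite.

This is assumed throughout. It implies that $I>0$, that $E\psi(V_1)=0$, and that

$$\int\big(g^{1/2}(v-\varepsilon)-g^{1/2}(v)-\tfrac12\varepsilon\psi(v)g^{1/2}(v)\big)^2dv=o(\varepsilon^2).\tag{1}$$

**(2.2) THE REGRESSION FUNCTIONS.** For $a,b>0$ put $d=a\wedge b$ and $D=a\vee b$, and let

$$\varphi(z)=az\quad(z\le0),\qquad \varphi(z)=bz\quad(z\ge0).$$

The class $\mathscr F(a,b)$ consists of the Borel functions $f$ for which there is a $\theta$ with $f(\theta)=0$,

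$$f(\theta+z)=\varphi(z)+o(|z|)\quad\text{as }z\to0,$$

and $\inf\{\operatorname{sign}(z)f(\theta+z):\varepsilon<|z|<1/\varepsilon\}>0$ for every $\varepsilon\in(0,1)$.

The lower bounds use only the subclass $\mathscr C(a,b)$ of functions $f(x)=\varphi(w(x-\theta))$, where $w(0)=0$, $w'(0)=1$, $\frac12\le w'\le2$, and $w'$ is uniformly continuous. These functions are strictly increasing, and continuously differentiable on either side of the root. The metric $|\theta-\tilde\theta|+\sup|w'-\tilde w'|$ makes $\mathscr C(a,b)$ complete.

For $a<b$, the class $\mathscr L(a,b)$ consists of the functions all of whose difference quotients lie in $[a,b]$. We give it a complete metric for locally uniform convergence.

A subset of either space is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem such a set is dense.

**(2.3) PROCEDURES.** For each $n$, a procedure chooses $X_1,\dots,X_n$ successively and then an estimate $\hat\theta_n$. Each choice is a measurable function of the earlier observations and of auxiliary randomness independent of the $V_i$. All observations are counted in $n$. The procedure is *open-ended* if its choice of levels does not depend on $n$.

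Let $\Lambda_n(f)$ be the law of $n^{1/2}(\hat\theta_n-\theta)$. A *limit law at $f$* is a weak limit on $[-\infty,\infty]$ of a subsequence of $\Lambda_n(f)$.

## 3. Preliminary results

The first lemma is a standard category argument. It allows us to impose no regularity condition on procedures.

**(3.1) LEMMA.** *Fix $g$, a procedure, and one of the spaces $\mathscr C(a,b)$, $\mathscr L(a,b)$. Call $f$ typical if every limit of a sequence $\Lambda_{n_k}(f_k)$, with $n_k\to\infty$ and $f_k\to f$, is a limit law at $f$. Then the typical functions form a residual set.*

PROOF. Convergence in either space implies pointwise convergence of the functions and convergence of their roots. Given the auxiliary randomness, the observations have density $\prod g(y_i-f(x_i))$. By Scheffé's theorem, $\Lambda_n$ is therefore continuous.

Take a countable base for the weak topology. For $U$ in this base and an integer $m$, the set

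$$O_{U,m}=\{f:\Lambda_n(f)\in U\text{ for some }n\ge m\}$$

is open, so its boundary is nowhere dense. Let $f$ lie on none of these boundaries, and let $\Lambda_{n_k}(f_k)\to\Lambda$ with $f_k\to f$. For every $U\ni\Lambda$ and every $m$, the function $f$ is in the closure of $O_{U,m}$, hence in $O_{U,m}$. Thus $\Lambda$ is a limit law at $f$. ∎

**(3.2) LEMMA.** *Let $P_n,\tilde P_n$ be the laws of a procedure under regression functions $f_n,\tilde f_n$, with $n^{1/2}\sup|\tilde f_n-f_n|$ bounded. For $B>0$ put*

$$h_i=n^{1/2}(\tilde f_n-f_n)(X_i),\qquad E_n=\Big\{\sum_{i\le n}h_i^2\le nB^2\Big\}.$$

*If events $A_n$ satisfy $\liminf P_n(A_n\cap E_n)\ge p$, then*

$$\liminf\tilde P_n(A_n)\ge\Phi\big(\Phi^{-1}(p)-I^{1/2}B\big).$$

*The same holds along subsequences.*

PROOF. We may assume $0<p<1$. Use $V_i=Y_i-f_n(X_i)$ and the auxiliary randomness as coordinates. Under $\tilde P_n$, the conditional density of $V_i$ is $g(\cdot-n^{-1/2}h_i)$.

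Replace $h_i$ by zero from the first index at which the running sum of squares exceeds $nB^2$. This leaves the joint density unchanged on $E_n$. Then append $n$ further coordinates, each with

$$h_i=\Big(B^2-n^{-1}\sum_{j\le n}h_j^2\Big)^{1/2}.$$

The $h_i$ are now bounded and predictable, and $\sum_{i\le2n}h_i^2=nB^2$.

Work under the law for which all $V_i$ have density $g$, and write

$$\eta_i=\big(g(V_i-n^{-1/2}h_i)/g(V_i)\big)^{1/2}-1=\tfrac12n^{-1/2}h_i\psi(V_i)+r_i .$$

By (2.1.1), uniformly in $i$, the conditional mean of $r_i^2$ is $o(1/n)$ and that of $\eta_i$ is $-Ih_i^2/(8n)+o(1/n)$. Consequently $\max|\eta_i|=o_P(1)$. Truncation of $\psi^2$ shows that $\sum\eta_i^2=(I/4n)\sum h_i^2+o_P(1)$. The log likelihood ratio $\ell_n=2\sum\log(1+\eta_i)$ therefore satisfies

$$\ell_n=n^{-1/2}\sum h_i\psi(V_i)-\frac I{2n}\sum h_i^2+o_P(1).\tag{1}$$

The first term is a martingale whose conditional variances add up to $IB^2$. It satisfies Lindeberg's condition because the $h_i$ are bounded. By the martingale central limit theorem, $\ell_n$ tends in law to $\ell=I^{1/2}BN-IB^2/2$.

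For every $\kappa>0$,

$$\tilde P_n(A_n)\ge E\big[e^{\ell_n};A_n\cap E_n\big]\ge\kappa P_n(A_n\cap E_n)-E(\kappa-e^{\ell_n})^+ .$$

Take for $\kappa$ the $p$-quantile of $e^\ell$. The lower limit of the right side is then at least $E[e^\ell;N\le\Phi^{-1}(p)]$, which is the stated bound. ∎

Next we need the adaptive location theorem of Stone (1975), supplemented by a moment bound. The proof combines sample splitting, as in Bickel (1982), with the criterion of Cox (1985).

**(3.3) LEMMA.** *There are translation equivariant statistics $L_m$ and positive translation invariant statistics $\hat I_m$, not depending on $g$, with the following properties when computed from $V_1,\dots,V_m$. For every symmetric $g$, $(Im)^{1/2}L_m\to N$ in law. Moreover, there are events $\Omega_m$ and numbers $\varepsilon_m\to0$ with*

$$P(\Omega_m^c)\le C/m,\qquad E\big[m^{1/2}|L_m|;\Omega_m\big]\le C,\qquad |\hat I_m-I|\le\varepsilon_m\ \text{ on }\Omega_m .$$

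PROOF. Only large $m$ matter. For a sample of size $l$, let $M$ solve $\sum\arctan(V_i-M)=0$. Hoeffding's inequality gives

$$P(|M|>t)\le2e^{-clt^2},\qquad0<t\le1.\tag{1}$$

Fix odd, smooth, compactly supported functions $u_1,u_2,\dots$ that are uniformly dense among the odd continuous functions of compact support. Let $\mathscr U_m$ contain $0$ and those $u_j$, $j\le\log m$, for which $|u_j|,|u_j'|,|u_j''|\le\log m$. Integration by parts gives

$$Q(u):=\int(u^2-2u')g=\int(u-\psi)^2g-I .$$

Since $\psi$ is odd, $\min_{\mathscr U_m}Q\to-I$.

From the first $\lceil m^{1/2}\rceil$ observations compute $M$, and let $\hat Q(u)$ be their average of $(u^2-2u')(V_i-M)$. Let $\hat u$ minimize $\hat Q$ over $\mathscr U_m$. Put $\hat I_m=-\hat Q(\hat u)$ if this is positive, and $\hat I_m=1$ otherwise. By (1) and Hoeffding's inequality,

$$\max_{\mathscr U_m}|\hat Q-Q|\le Cm^{-1/8}\log^2m$$

outside an event of probability $O(1/m)$. When this inequality holds, $\int(\hat u-\psi)^2g$ and $|\hat I_m-I|$ are bounded by numbers tending to zero.

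Now recompute $M$ from the remaining observations, write "av" for an average over them, and put

$$L_m=M+\hat I_m^{-1}\operatorname{av}\hat u(V_i-M).$$

Let $\Omega_m$ be the event that the preceding inequality holds and $|M|\le1$. On $\Omega_m$,

$$L_m-\operatorname{av}\frac{\psi(V_i)}I=\operatorname{av}\Big(\frac{\hat u}{\hat I_m}-\frac\psi I\Big)(V_i)+M\Big(1-\frac{\operatorname{av}\hat u'(V_i)}{\hat I_m}\Big)+O(M^2\log m).$$

Condition on the first part of the sample. The first term on the right has mean zero and variance $o(1/m)$. The bracket in the second term tends to zero in mean square, because $\int\hat u'g=\int\hat u\psi g\to I$. Also $E[M^2;|M|\le1]\le C/m$ by (1). Hence the absolute value of the right side has expectation $o(m^{-1/2})$ on $\Omega_m$, and the assertions follow. ∎

By equivariance, $L_m$ applied to $m$ observations at one level $x$ equals $f(x)+\zeta$, where $\zeta$ depends only on the errors of those observations.

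**(3.4) THE PILOT ESTIMATES.** The *pilot of order $k$* takes $k^{12}$ observations at each point $x=j/k$, $|j|\le k^2+3$, and estimates $f(x)$ by their statistic $L_m$, denoted $\hat f(x)$. It uses $O(k^{14})$ observations.

Among the grid points with $|x|\le k$ and $\hat f(x)\le0<\hat f(x+1/k)$, let $p$ be one nearest to $0$. Put $p=0$ if there is none. Define

$$\hat a=k\big[\hat f(p-2/k)-\hat f(p-3/k)\big],\qquad \hat b=k\big[\hat f(p+3/k)-\hat f(p+2/k)\big],$$

replacing nonpositive values by $1$. Compute $\hat I$ from the observations at $0$.

*Let $g$ be symmetric and $f\in\mathscr F(a,b)$. Outside an event of probability $O(k^{-2})$, we have $|p-\theta|<2/k$, and $|\hat a-a|+|\hat b-b|+|\hat I-I|$ is bounded by numbers tending to zero.*

Indeed, Lemma (3.3) and Markov's inequality give $\max|\hat f-f|\le k^{-2}$ on the grid outside such an event. We have $|f(x)|\ge c|x-\theta|$ for $|x|\le|\theta|+2$. For large $k$, therefore, $\hat f$ has the correct sign at every grid point of this interval with $|x-\theta|\ge1/k$. So there is an upcrossing within distance less than $2/k$ of $\theta$, and every upcrossing with $|x|\le|\theta|+1$ is that close. This locates $p$. The points used for $\hat a$ and $\hat b$ then lie on the proper sides of $\theta$, within $5/k$ of it, which gives the rest.

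The last lemma is what makes an exactly normal limit possible.

**(3.5) LEMMA.** *There is an integrable random variable $S$ with*

$$P(S>x)=\bar\Phi(x)/\bar\Phi(x-1).$$

*If $S$ is independent of $N$, then $\min(N+1,S)$ is standard normal.*

PROOF. The ratio is continuous, and it decreases because $\bar\Phi$ is log-concave. It lies between $\bar\Phi(x)$ and $\min(1,e^{1/2-x})$, so it is the survival function of an integrable variable. Finally,

$$P(\min(N+1,S)>x)=\bar\Phi(x-1)P(S>x)=\bar\Phi(x).\qquad∎$$

## 4. The main results

**(4.1) THEOREM.** *Let $a\ne b$, and consider any procedure, which may depend on $a$, $b$ and $g$. For a residual set of $f\in\mathscr C(a,b)$ the following hold.*

(a) *If $\Lambda_n(f)$ converges to a law $\Lambda$ on the real line, then*

$$\liminf_{x\to\infty}\frac{\log\Lambda(-\infty,-x]}{x^2}\ge-\frac{Ia^2}2,\qquad \liminf_{x\to\infty}\frac{\log\Lambda[x,\infty)}{x^2}\ge-\frac{Ib^2}2 .$$

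*In particular, if $\Lambda$ is normal, its variance is at least $1/(Id^2)$.*

(b) *Some limit law at $f$ has second moment greater than $1/(ID^2)$, possibly infinite. In particular,*

$$\limsup nE(\hat\theta_n-\theta)^2>1/(ID^2).$$

**(4.2) THEOREM.** *Let $g$ be symmetric and $f\in\mathscr F(a,b)$. The procedures in (4.4), which do not use $a$, $b$ or $g$, have the following properties.*

(a) *If $a\ne b$, Procedure A, which uses $n$, gives $\Lambda_n(f)\to N(0,1/(Id^2))$.*

(b) *For the open-ended Procedure B with $K_j=K>0$, every limit law at $f$ is the law of*

$$(N+R)/(I^{1/2}D),\qquad (ER^2)^{1/2}\le22/K,$$

*for some $R$, not necessarily independent of $N$. If $a=b$, one can take $R=0$.*

(c) *Let $\omega$ be a nonnegative nondecreasing function with $\omega(0+)=0$, and take $K_j=(\omega(5/j)+1/j)^{-1/2}$ in Procedure B. If $f(\theta+z)=\varphi(z)+O(|z|\omega(|z|))$, then $\Lambda_n(f)\to N(0,1/(ID^2))$.*

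Thus both constants in Theorem (4.1) are sharp for every symmetric $g$.

**(4.3) THEOREM.** *Let $a<b$, and consider any procedure. For a residual set of $f\in\mathscr L(a,b)$, the sequence $\Lambda_n(f)$ does not converge to a law on the real line.*

**(4.4) THE PROCEDURES.**

*Procedure A.* Run the pilot of order $\lceil\log n\rceil$. Suppose $\hat a<\hat b$; in the opposite case reverse the signs of levels, observations and estimate. Put $\hat\delta=1-\hat a/\hat b$, and let $J$ be the largest integer with $n\hat\delta^J\ge n^{1/4}$. Define

$$t_j=n\hat\delta^{J-j},\qquad \sigma_j=\hat a^{-1}(\hat It_j)^{-1/2},\qquad m_j=\lfloor t_j\rfloor-\lfloor t_{j-1}\rfloor .$$

Generate independent copies $S_j$ of the variable in Lemma (3.5), and set $\xi_0=p$. For $j=1,\dots,J$, take $m_j$ observations at

$$x_j=\xi_{j-1}+(1-S_j)\sigma_{j-1},$$

compute their statistic $L_{m_j}$, and put

$$\xi_j=x_j-L_{m_j}/\hat b+\hat\delta S_j\sigma_{j-1}.$$

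The estimate is $\hat\theta_n=\xi_J$. For large $n$ the pilot uses at most $\lfloor t_0\rfloor$ observations, so the total is at most $n$. If the instructions cannot be carried out, put $\hat\theta_n=0$.

*Procedure B.* Set $\xi_0=0$. Stage $j=1,2,\dots$ begins with a new pilot of order $j$. Form $\hat\varphi,\hat d,\hat D$ from its slopes, and let $\Pi_j$ be the projection onto $[p-2/j,p+2/j]$. Take $2^j$ *main* observations at

$$x_j=\Pi_j(\xi_{j-1})\pm K_j\hat D\hat d^{-2}(\hat I2^j)^{-1/2},$$

with the plus sign if $\hat a\le\hat b$ and the minus sign otherwise. From their statistic $L$ compute

$$\xi_j=x_j-\hat\varphi^{-1}(L).$$

In an unfinished stage, use the main observations taken so far. The estimate $\hat\theta_n$ is the mean of the $\xi_j$, weighted by their numbers of main observations, and is $0$ before there are any. Keeping the levels to one side of the root appears, for another purpose, in Anbar (1977).

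**(4.5) PROOF OF THEOREM (4.1).** Let $f(x)=\varphi(w(x-\theta))$ be typical.

(i) *Moving the root without changing distant values.* Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Let $H_n\to\infty$ with $H_n\le n^{1/4}$. For fixed $t$ define $f_{n,t}=f\circ T_{n,t}$, where

$$T_{n,t}(x)=x-n^{-1/2}t\,\chi\big(n^{1/2}(x-\theta)/H_n\big).$$

For large $n$, the root of $f_{n,t}$ is $\theta+n^{-1/2}t$, and $T_{n,t}'=1$ there. Moreover $T'_{n,t}\to1$ uniformly, and $T'_{n,t}=1$ outside a shrinking neighborhood of $\theta$. Since $w'$ is uniformly continuous and $w'(0)=1$, it follows that $f_{n,t}\in\mathscr C(a,b)$ for large $n$ and that $f_{n,t}\to f$.

Put $h_{n,t}(z)=n^{1/2}(f_{n,t}-f)(\theta+n^{-1/2}z)$. It vanishes for $|z|>H_n$. In the shrinking neighborhood, the slope of $f$ is $a+o(1)$ to the left of $\theta$ and $b+o(1)$ to the right. Hence, uniformly in $z$,

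$$|h_{n,t}(z)-h_{n,t'}(z)|\le(1+o(1))D|t-t'|,\tag{1}$$

and, for $t,M>0$,

$$|h_{n,t}(z)|\le(1+o(1))(at+bM)\qquad\text{if }z\le M.\tag{2}$$

(ii) *Proof of* (a). We use a change of measure in the manner of Bahadur (1960), after fitting $H_n$ to the procedure. Put $z_i=n^{1/2}(X_i-\theta)$, and define, under $f$,

$$\nu_n(A)=n^{-1}\sum_{i\le n}P(z_i\in A).$$

Pass to a subsequence along which $\nu_n[-M,M]\to\lambda_M$ for every positive integer $M$. Let $\lambda=\lim\lambda_M$. Choose integers $H_n\to\infty$ so slowly that $\nu_n[-H_n,H_n]\to\lambda$.

Given $\gamma>0$, take $M$ with $\lambda-\lambda_M<\gamma/4$ and $\Lambda(-\infty,M)>3/4$. By Markov's inequality, for large $n$ and with probability at least $3/4$, at most $\gamma n$ indices satisfy $M<|z_i|\le H_n$. Fix $t>0$. On that event, (1) and (2) give, for large $n$,

$$n^{-1}\sum h_{n,t}(z_i)^2\le B^2,\qquad B=at+bM+\gamma^{1/2}Dt .$$

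Apply Lemma (3.2) to $f$ and $f_{n,t}$, with $A_n=\{n^{1/2}(\hat\theta_n-\theta)\le M\}$ and $p=\frac12$. Under $f_{n,t}$ the probability of $A_n$ is $\Lambda_n(f_{n,t})(-\infty,M-t]$. Since $f$ is typical and $\Lambda$ is its only limit law, $\Lambda_n(f_{n,t})\to\Lambda$. Therefore

$$\Lambda(-\infty,M-t]\ge\Phi\big(-I^{1/2}(at+bM+\gamma^{1/2}Dt)\big).$$

Take logarithms, divide by $t^2$, and let $t\to\infty$ and then $\gamma\to0$. This proves the bound for the left tail. The right tail is treated in the same way with $t<0$.

(iii) *Proof of* (b). Put $s=I^{1/2}D$, and suppose that every limit law at $f$ has second moment at most $s^{-2}$. We show that $\Lambda_n(f)\to N(0,s^{-2})$, which contradicts (a) because $d<D$. The argument adapts the differential inequality of Hodges and Lehmann (1951).

Take $H_n=n^{1/4}$. Every subsequence has a further subsequence along which, for each rational $t$, the variable $sn^{1/2}(\hat\theta_n-\theta)$ converges in law under $f_{n,t/s}$. Represent the limit as $q_t(N)$ with $q_t$ nondecreasing. Because $f$ is typical,

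$$E(q_t(N)-t)^2\le1.\tag{3}$$

Put $\mu(t)=Eq_t(N)-t$ and $\beta(t)=E[Nq_t(N)]$. Bessel's inequality gives $\mu^2+\beta^2\le1$, so $\beta\le1-\mu^2/2$.

Let $t'$ be rational with $0<\varepsilon=|t'-t|\le1$. By (1), Lemma (3.2) applies to $f_{n,t/s}$ and $f_{n,t'/s}$ with any $B>\varepsilon I^{-1/2}$, and $E_n$ is then eventually the sure event. Applied to half-lines, the lemma says that $q_{t'}(N)$ is stochastically no larger than $q_t(N+\varepsilon)$. Thus

$$\mu(t')+t'-t\le E\big[(q_t(N)-t)e^{\varepsilon N-\varepsilon^2/2}\big]\le\mu(t)+\varepsilon\beta(t)+\varepsilon^2.\tag{4}$$

The last step uses (3), the Schwarz inequality, and

$$E\big(e^{\varepsilon N-\varepsilon^2/2}-1-\varepsilon N\big)^2=e^{\varepsilon^2}-1-\varepsilon^2\le\varepsilon^4.$$

By (4), $\mu$ extends to a Lipschitz function on the line with $\mu'\le-\mu^2/2$ almost everywhere. As $|\mu|\le1$, this function is monotone and square integrable, so it vanishes. Now (4), with $t=0$ and $t'\downarrow0$, gives $\beta(0)\ge1$. Together with (3) this forces $q_0(N)=N$ almost surely. Since $f_{n,0}=f$, the asserted convergence follows.

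The last statement of (b) follows by Fatou's lemma. ∎

**(4.6) PROOF OF THEOREM (4.2)(a).** By symmetry assume $a<b$, and put $\delta=1-a/b\in(0,1)$. Condition on the pilot. By (3.4) it suffices to treat nonrandom pilot values converging to $\theta,a,b,I$. Then

$$J\to\infty,\quad J=O(\log n),\quad n^{1/4}\le t_0\le Cn^{1/4},$$

and $m_j=(1+o(1))(1-\delta)t_j$ uniformly in $j$.

Write $z_j=x_j-\theta$, $e_j=\xi_j-\theta$, $\zeta_j=L_{m_j}-f(x_j)$ and $Z_j=(Im_j)^{1/2}\zeta_j$. All the $Z_j$ and $S_j$ are independent. Let $\hat\varphi$ have slopes $\hat a,\hat b$. The identity $z-\hat\varphi(z)/\hat b=\hat\delta\min(z,0)$ gives

$$e_j=\hat\delta\min(e_{j-1}+\sigma_{j-1},\,S_j\sigma_{j-1})-\zeta_j/\hat b+\gamma_jz_j,\tag{1}$$

where $\gamma_jz_j=(\hat\varphi(z_j)-f(x_j))/\hat b$. The factor $\gamma_j$ is as small as we please when $n$ is large and $|z_j|$ is small.

(i) *The levels stay near the root.* Let $G_n$ be the event that every stage satisfies its event $\Omega_{m_j}$ of Lemma (3.3), and that

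$$|\zeta_j|+\sigma_{j-1}(1+|S_j|)\le n^{-1/16}\qquad(1\le j\le J).$$

Markov's inequality gives $P(G_n^c)=O(n^{-1/16}\log n)$. On $G_n$, for large $n$ and as long as $z_j$ lies in a fixed small neighborhood of zero, (1) yields

$$|e_j|\le\tfrac12(1+\delta)|e_{j-1}|+Cn^{-1/16}.$$

Since $e_0\to0$, induction shows that $\max|z_j|\to0$, and hence $\max|\gamma_j|\to0$, uniformly on $G_n$.

(ii) *The normalized recursion.* Put $U_j=e_j/\sigma_j$. We have $\sigma_{j-1}/\sigma_j=\hat\delta^{-1/2}$ and

$$\zeta_j/(\hat b\sigma_j)=(1-\hat\delta)(\hat It_j)^{1/2}\zeta_j=(1+o(1))(1-\delta)^{1/2}Z_j.$$

On $G_n$, uniformly in $j$, relation (1) becomes

$$U_j=\delta^{1/2}\min(U_{j-1}+1,S_j)-(1-\delta)^{1/2}Z_j+o(1)\big(1+|U_{j-1}|+|S_j|+|Z_j|\big).\tag{2}$$

In particular, for large $n$,

$$|U_j|\le\hat\delta^{1/4}|U_{j-1}|+C(1+|S_j|+|Z_j|).$$

Here $|U_0|\le Cn^{1/8}$, whereas $\hat\delta^{J/4}\le Cn^{-3/16}$. It follows that, for each fixed $l$,

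$$\limsup_nE\big[|U_{J-l}|;G_n\big]\le C,\tag{3}$$

with $C$ independent of $l$.

(iii) *The limit.* Start a second sequence at index $J-l$ with an independent standard normal variable $U^*_{J-l}$. Continue it by (2) without the remainder, using the same $S_j$ and $Z_j$. If the $Z_j$ were standard normal, each step would preserve the standard normal law, by Lemma (3.5). They converge to standard normal variables in law, so $U_J^*\to N$ in law.

Each step is Lipschitz in the preceding value with constant $\delta^{1/2}$. Therefore

$$|U_J-U_J^*|\le\delta^{l/2}|U_{J-l}-U^*_{J-l}|+o_P(1).$$

Let $n\to\infty$ and then $l\to\infty$, using (3). We obtain $U_J\to N$ in law. Finally, $n^{1/2}\sigma_J\to1/(aI^{1/2})$ and $a=d$. ∎

**(4.7) PROOF OF THEOREM (4.2)(b), (c).** At time $n$, let $k$ be the last stage with a main observation, and let $m_j$ be the number of main observations in stage $j$. Then $m_j=2^j$ for $j<k$. The total $n'=\sum m_j$ satisfies $n'\ge2^k-1$ and $n'/n\to1$. Define $z_j,e_j,\zeta_j,Z_j$ as in (4.6). The $Z_j$ are independent.

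(i) *The error of one stage.* By the Borel–Cantelli lemma, almost surely the conclusions of (3.4) hold for all large $j$. For those $j$ the interval of projection contains $\theta$, so that eventually

$$|z_j|\le5/j,\qquad |z_j|\le|e_{j-1}|+CK_j2^{-j/2}.$$

Replacing $\hat\varphi$ by $\varphi$ and $f(x_j)$ by $\varphi(z_j)$ in the definition of $\xi_j$, we obtain

$$e_j=-c_j\zeta_j+\rho_j,\qquad|\rho_j|\le\gamma_j(|z_j|+|\zeta_j|),\tag{1}$$

where $\gamma_j\to0$ almost surely. Here $c_j\in[1/D,1/d]$ is the slope of the chord of $\varphi^{-1}$ between $\varphi(z_j)$ and $\varphi(z_j)+\zeta_j$; take $c_j=1/D$ if $\zeta_j=0$. In case (c), the argument of (3.4) gives $\gamma_j=O(\omega(5/j)+1/j)$. Thus $\gamma_jK_j\to0$ in both cases.

(ii) *Early stages are negligible.* For complete stages put $W_j=2^{j/2}|e_j|$. Let $Z_j^*$ equal $Z_j$ on the event $\Omega_{2^j}$ of that stage, and $0$ elsewhere. Almost surely, for all large $j$, we have $Z_j=Z_j^*$ and

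$$W_j\le\tfrac12W_{j-1}+C(1+|Z_j^*|).$$

Hence $W_j\le A2^{-j}+W_j^*$, with $A$ almost surely finite and $\sup EW_j^*<\infty$.

Fix $l\ge1$. The contribution of the stages $j\le k-l$ to $n^{1/2}(\hat\theta_n-\theta)$ is at most $C\sum_{j\le k-l}2^{(j-k)/2}W_j$ in absolute value. This is bounded by $o_P(1)$ plus a variable with mean at most $C2^{-l/2}$.

For $k-l\le j\le k$, the same bounds give $\rho_j=o_P(m_j^{-1/2})$. The contribution of the last $l$ stages to $D(In')^{1/2}(\hat\theta_n-\theta)$ is therefore

$$-\sum_{j>k-l}(m_j/n')^{1/2}Z_j-\sum_{j>k-l}(m_j/n')^{1/2}(Dc_j-1)Z_j+o_P(1).\tag{2}$$

(iii) *The effect of the shallow side.* If $a=b$, the second sum vanishes. Otherwise $c_j=1/D$ whenever $x_j$ lies on the steep side at distance at least $|\zeta_j|/D$ from $\theta$. By (1), the signed distance toward that side, multiplied by $(I2^j)^{1/2}$, is at least

$$(1+o_P(1))K_jD/d^2-\sqrt2\,|Z_{j-1}|/d-o_P(1).$$

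Outside an event whose probability tends to zero, $c_j\ne1/D$ thus implies

$$(2^j/m_j)^{1/2}|Z_j|+\sqrt2\,|Z_{j-1}|>K_jD/(2d).$$

Since $|Dc_j-1|\le D/d$, the $j$th term of the second sum in (2) is then bounded in absolute value by

$$(2^j/n')^{1/2}\,\frac2{K_j}\,|Z_j|\big(|Z_j|+\sqrt2\,|Z_{j-1}|\big).\tag{3}$$

Given a subsequence producing a limit law, refine it so that all the weights $m_{k-i}/n'$ converge, and so that $m_k$ either tends to infinity or stays bounded. In the latter case stage $k$ is negligible and can be omitted. The relevant $Z_j$ tend jointly to independent standard normal variables.

The first sum in (2) then has a centered normal limit, whose variance tends to $1$ as $l\to\infty$. In case (b), by (3) and Minkowski's inequality, any limit of the second sum has $L_2$ norm at most

$$\frac{2(\sqrt3+\sqrt2)}{K(1-2^{-1/2})}<\frac{22}K.$$

In case (c) it is zero, because $K_j\to\infty$. Take joint limits of the two sums and let $l\to\infty$. Step (ii) and Fatou's lemma give the assertions. ∎

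**(4.8) PROOF OF THEOREM (4.3).** Let $f$ be typical in $\mathscr L(a,b)$, and suppose that $\Lambda_n(f)$ converges to a law $\Lambda$ on the line. Let $f_n$ be the continuous function that equals $\varphi(\cdot-\theta)$ within $n^{-1/4}$ of $\theta$ and has the increments of $f$ on each remaining half-line.

For fixed $t$, the functions $f_n-n^{-1/2}t$ belong to $\mathscr L(a,b)$ and tend to $f$. Their roots are eventually $\theta+n^{-1/2}\varphi^{-1}(t)$. Under them, $T_n=n^{1/2}(\hat\theta_n-\theta)$ therefore tends in law to $\Lambda$ shifted by $\varphi^{-1}(t)$.

By the expansion (3.2.1), their log likelihood ratio with respect to $f_n$ is

$$t\Delta_n-It^2/2+o_P(1),\qquad \Delta_n=-n^{-1/2}\sum_{i\le n}\psi(V_i).$$

Along a subsequence, $(T_n,\Delta_n)$ converges in law under $f_n$ to some $(T,\Delta)$, where $\Delta$ is $N(0,I)$. The limiting likelihood ratio has mean one, so the likelihood ratios are uniformly integrable and the singular parts are negligible. Hence, for all real $y$ and $t$,

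$$E\exp(iyT+t\Delta-It^2/2)=e^{iy\varphi^{-1}(t)}\,Ee^{iyT}.$$

Choose $y\ne0$ with $Ee^{iyT}\ne0$. The left side is differentiable at $t=0$ and the right side is not, a contradiction. ∎

## 5. Remarks and comments

**(5.1) ON PROCEDURES WHOSE LEVELS ARE THEIR ESTIMATES.** In Fabian's procedure, apart from a vanishing proportion of observations, each level is the current estimate. If such a procedure converges at rate $n^{1/2}$, the measures $\nu_n$ of (4.5) are tight. For these procedures no irregular remainder is needed to obtain the lower bounds.

More precisely, let $a\ne b$ and fix any procedure. For a residual set of $\theta$, both conclusions of Theorem (4.1) hold at the broken line $f=\varphi(\cdot-\theta)$, provided the $\nu_n$ are tight there. To see this, apply the proof of Lemma (3.1) to the space of translates of $\varphi$, and repeat (4.5) with $\chi\equiv1$. In step (ii), take $H_n=\infty$ and $\lambda=1$, as tightness permits.

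**(5.2) ON UNIFORMITY.** Like Fabian's theorem, Theorem (4.2) concerns each fixed pair $f,g$. It describes limit laws, and asserts neither uniformity nor convergence of moments. The lower bounds assume no uniformity, unbiasedness or equivariance.

**(5.3) ON PROCEDURE A.** This procedure serves to show that the constant $1/(Id^2)$ is exact. It needs $n$ in advance, and its proof needs $a\ne b$, since its stages degenerate as $a/b\to1$. We have not determined whether an open-ended procedure can give the same limit, or whether one procedure can give it for $a\ne b$ and $a=b$ together. Procedure B has neither restriction, and it retains Fabian's limit law whenever $f'(\theta)$ exists.
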